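# Analytical investigation on the price of a repeated signal cycle at a two-phase intersection considering the spreading of platoons

Claude

*Autonomous unpublished manuscript*

**Abstract:** Signal timing is usually optimized over one repeated cycle in which every queue is cleared. This paper asks how much that restriction can cost when the released platoons are followed downstream. We use the kinematic wave model with constant undersaturated demands and no minimum green time. All streams share one concave fundamental diagram, and delay is measured at a common distance $L$ past the signal. The best repeated cycle has at most $\sqrt3$ times the minimum delay over all plans for one-way streets, and at most $\sqrt5$ times for two-way streets. Both constants are sharp. For one-way Greenshields streets with fixed main demand, we find the critical side demand as $L\to\infty$: it is $\eta_c/\sqrt L$, with $\eta_c$ explicit. Above it the clearing policy is exactly optimal. For smaller demands of the same order, every nearly optimal plan must end some side greens with vehicles still queued.

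## 1. Introduction

Zhang, Jiang, Hu and Jia [1] minimized the delay at a two-phase intersection with physical queues. They considered one repeated cycle in which both queues dissipate. They found that the clearing policy, which switches as soon as a queue has gone, is sometimes beaten by giving extra green to the main street.

For point queues, this extra green is known as the slower-is-faster effect [2] or the slow mode [3]. Optimization over arbitrary plans has also been studied for point queues. The optimal cycle for two queues is given in [3], lower bounds by averaging over cycles in [4], and near-optimality of periodic protocols for several queues in [5]. In fact the delay formula of [1] coincides with the point-queue formula, because its platoons travel without changing shape.

When the fundamental diagram is curved, platoons spread, and delay keeps growing past the stop line. For the parabolic diagram, Preparata [6] computed the delay caused by a periodic signal and showed that it tends to the red time far downstream. The damping of signal waves by a curved diagram is also studied in [7]. Spreading couples different cycles, since the disturbance left by one red can hide that of another. To our knowledge, it has not been asked whether a repeated cycle is still optimal then, or how far from optimal it can be.

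This paper answers these questions for constant demands, a common concave diagram and a common measuring distance. The comparison class includes aperiodic plans and plans that leave residual queues.

Section 2 derives the delay of a stream under a repeated cycle and bounds it under any plan. Section 3 treats one-way streets. It finds the minimum delay when the side demand is light, the constant $\sqrt3$, and conditions under which clearing is optimal. Section 4 obtains the constant $\sqrt5$ for two-way streets. Section 5 concludes.

## 2. Average delay of a traffic stream

### 2.1. Model

The unit of time is $2T_y$, where $T_y$ is the yellow time. The unit of flow is the saturation flow. Each stream has its own infinite road, with the signal at $x=0$, and obeys $\rho_t+f(\rho)_x=0$. The diagram $f$ is concave and Lipschitz, vanishes at $0$ and $\rho_{jam}$, and has maximum $1$. Let $k(z)$ be the least density with flow $z$; this function is convex. A stream of demand $q$ starts at the uniform density $k(q)$. We put $p=q/(1-q)$.

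A prime marks the main street and never denotes a derivative. A *plan* is a sequence of positive greens $G'_1,G_1,G'_2,G_2,\dots$, separated by yellows of length $1/2$. Yellow counts as red, so the side and main reds are
$$R_n=1+G'_n,\qquad R'_n=1+G_n .$$
Time starts with the red $R_1$, and the main street is not stopped before $R'_1$. A *repeated cycle* is a plan with constant $G_n$ and $G'_n$.

Let $qU(t)$ be the shortfall of the cumulative count at $x=L\ge0$, relative to a road without a signal. The delay incurred per unit time is
$$J=\limsup_{t\to\infty}\frac1t\int_0^t\sum_{\text{streams}}qU .$$
Dividing by the total demand gives the average delay per vehicle. Let $J_{\min}$ and $J_{\rm cyc}$ be the infima of $J$ over all plans and over repeated cycles.

We use the variational formula for kinematic waves [8]. The count at a point is the minimum, over paths from the initial line to that point, of the initial count plus the cost of the path. A straight segment of duration $r$ and displacement $x$ costs $\max_\rho[rf(\rho)-x\rho]$. Waiting at the stop line during red costs nothing.

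An excursion from the stop line costs at least its duration. The count at $x=0$ is therefore $qt-qV(t)$, where $qV$ is the point queue. Thus $V=0$ for $t\le0$, and $V$ has slope $1$ during red and slope $-1/p$ during green until it vanishes. Cutting a path at its last visit to $x=0$ gives
$$U(t)=\sup_s\,[V(s)-\psi(t-s)],\qquad q\psi(r)=\max_{0\le z\le1}\big[(z-q)r-L(k(z)-k(q))\big].\tag{1}$$
The function $\psi$ is convex and nonnegative, with slopes in $[-1,1/p]$. It vanishes at $Lk_1$, where $k_1$ is a subgradient of $k$ at $q$. In (1), $s$ may range over all reals. Indeed, times $s>t$ are dominated by $s=t$, and the supremum is at least $0$, which accounts for paths that avoid the signal.

We shift the clock of $U$ by $Lk_1$, which does not change $J$. Then $\psi(0)=0$, $U\ge V$, and
$$q\psi(r)=\max_z\big[(z-q)r-L\big(k(z)-k(q)-k_1(z-q)\big)\big].\tag{2}$$
In particular $\psi$ is nonincreasing in $L$. For $u\ge0$ write
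$$\{\psi\le u\}=[-u-\alpha(u),\ pu+\beta(u)],\qquad \lambda(u)=(1+p)u+\alpha(u)+\beta(u).$$
By convexity and the slope bounds, $\alpha$ and $\beta$ are nonnegative, nondecreasing, continuous and concave. The inverse $\chi(x)=\inf\{u\ge0:\lambda(u)\ge x\}$ is convex, with $\chi(0)=0$ and slopes in $[0,1-q]$.

### 2.2. Repeated cycle

Let the red be $R$ and the period $T\ge(1+p)R$. Then $V$ is a train of triangles of height $R$. By the slope bounds, the supremum in (1) over one triangle is attained at its apex. Hence $\{U\ge h\}$, for $0<h<R$, is a union of intervals of length $\lambda(R-h)$ with spacing $T$. Integrating over $h$ gives the average delay
$$d(R,T)=\frac1T\int_0^R\min(T,\lambda(u))\,du=\frac1T\int_0^T(R-\chi(x))^+dx .\tag{3}$$
For a triangular diagram, or for $L=0$, we have $\alpha=\beta=0$. Then $d=(1+p)R^2/2T$, which is Eq. (6) of [1].

We use (3) to define $d$ for all $R,T>0$. The following properties are immediate.

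- $d$ is nondecreasing in $L$, and nondecreasing and 1-Lipschitz in $R$.
- $d$ is nonincreasing in $T$, with $d(R,0+)=R$, while $Td$ is nondecreasing in $T$.
- $d(\theta T,T)=\int_0^\theta\min(T,\lambda(Tu))\,du$ is nondecreasing in $T$.

Put $\xi(x)=(1-q)x-\chi(x)$. This function is nondecreasing and lies in $[0,(1-q)x]$. A cycle with no extra green has average delay
$$c(T)=d((1-q)T,T)=\frac{(1-q)T}2+e(T),\qquad e(T)=\frac1T\int_0^T\xi .\tag{4}$$
Thus $e$ is nondecreasing and $I(T)=Tc(T)$ is convex. We also need
$$\Phi(T)=Td(1,T),\qquad X(E)=\Phi(1+p+E)-\Phi(1+p).$$
The function $\Phi$ is nondecreasing and 1-Lipschitz.

### 2.3. Arbitrary plan

Fix a plan with $J<\infty$, and let $\Theta_N=\sum_{n\le N}(R_n+G_n)$. Since $V(t)^2/2\le\int_0^tV$, every stream has $V(t)=O(\sqrt t)$. A red of length $R$ contributes at least $R^2/2$ to $\int V$, so $\sum_{n\le N}(R_n^2+R_n'^2)=O(\Theta_N)$. By Cauchy–Schwarz, $\Theta_N=O(N)$.

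Write $\langle\cdot\rangle$ for the limit of $N^{-1}\sum_{n\le N}$, and let $\bar T=\langle R_n+G_n\rangle$. For each stream define $D$ by
$$\bar TD=\lim N^{-1}\int_{-\infty}^{\Theta_N+N^{3/4}}U .$$
All limits are taken along one subsequence on which the finitely many means used below converge. Then $J\ge\sum qD$.

**Lemma 1.** (a) Consider any stream, with reds $R_n$, and put $x_n=(1+p)R_n$. There are numbers $E_n\ge0$ such that
$$\bar T=\langle x_n+E_n\rangle,\qquad \bar TD\ge\langle I(x_n)+X(E_n)\rangle .\tag{5}$$
If $E_n>0$, the green before the $n$th red lasts at least $p+E_n$.

(b) For a main-street stream, with $R_n$ and $G_n$ the side reds and greens,
$$\bar TD'\ge\langle G_n+\Phi'(R_n)\rangle .\tag{6}$$

*Proof.* (a) Let the $n$th red start at $t_n$. Set $\sigma_1=t_1$, $E_1=0$, and
$$\sigma_n=\max(t_n,\ \sigma_{n-1}+x_{n-1}),\qquad E_n=\sigma_n-\sigma_{n-1}-x_{n-1}.$$
The claim about the green follows from $\sigma_{n-1}\ge t_{n-1}$ and $R_{n-1}\ge1$.

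Let $j\le n$ be the last index with $\sigma_j=t_j$. Integrating the slope of $V$ from $t_j$ gives
$$pV(t)\ge(1+p)(R_j+\dots+R_n)-(t-t_j)=\sigma_n+x_n-t\qquad(t\ge t_n+R_n).$$
Taking $t=t_n+R_n$ shows that $\sigma_N+x_N=\Theta_N+O(\sqrt N)$, which proves the identity in (5). Taking $t=\sigma_n+R_n$ shows that $V(\sigma_n+R_n)\ge R_n$. So for $0<h\le R_n$, the set $\{U\ge h\}$ contains
$$W_n=[\sigma_n+h-\alpha(R_n-h),\ \ \sigma_n+x_n-ph+\beta(R_n-h)].$$
For $n\le N$ these intervals end before $\Theta_N+O(\sqrt N)$, since $\lambda(u)=O(1+u)$.

Fix $h$. Choose $(\alpha_*,\beta_*)$ with sum $(1+p)h$ that is comparable, coordinatewise, with every $(\alpha(u),\beta(u))$. A point of this monotone curve will do if one has the right sum. Otherwise decrease the first point of the curve or increase its limit point.

The windows $[\sigma_n+h-\alpha_*,\ \sigma_n+x_n-ph+\beta_*]$ are the intervals $[\sigma_n,\sigma_n+x_n]$ shifted by a common amount, so they do not overlap. Each $W_n$ either contains its window or lies inside it. Hence
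$$\Big|\bigcup W_n\Big|\ge\sum_{n\le N:\,R_n\ge h}\min(x_n,\lambda(R_n-h)).$$
The integral of the right side over $h$ is $\sum I(x_n)$.

If $h<1$ and $\lambda(1-h)>1+p$, more is true. Replace $R_n-h$ by $1-h$ in the arguments of $\alpha$ and $\beta$. This gives subintervals of length $x_n+\lambda(1-h)-1-p$ whose right ends are $x_n+E_n$ apart. Their union has measure at least
$$\sum_{n\le N}\big[x_n+\min(E_n,\ \lambda(1-h)-1-p)\big].$$
The additional terms integrate to $\sum X(E_n)$.

(b) During the last $G_n$ time units of the $n$th main red, $V'\ge1$. These time intervals are separated by gaps $R_n$. For $h<1$, the set $\{U'\ge h\}$ contains each of them enlarged by $\lambda'(1-h)$. The first $N$ enlarged intervals cover at least $\sum[G_n+\min(R_n,\lambda'(1-h))]$. Integrate over $0<h<1$. ∎

For a triangular diagram or $L=0$, (5) and Jensen's inequality give $D\ge d(\langle R_n\rangle,\bar T)$ for every stream. So $J_{\rm cyc}=J_{\min}$ in the setting of [1]. This is the usual averaging argument for point queues (compare [4]).

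## 3. Two-phase intersection with two one-way streams

The side and main demands satisfy $0<q\le q'$ and $q+q'<1$. We keep track of the number $\nu$ of streams per street, so that the arguments can be reused in Section 4. Here $\nu=1$, and each sum over a street has one term.

The *clearing policy* is the repeated cycle with period and reds
$$T_*=\frac1{1-q-q'},\qquad R_*=(1-q)T_*,\qquad R'_*=(1-q')T_*=1+qT_* .$$
Let $C$ be its value of $J$, and put
$$a=qR_*/2,\qquad b=q'R'_*/2,\qquad F=qc(T_*),\qquad P=q'c'(T_*).$$
Then $a\le F\le2a$ and $b\le P\le2b$. Also $b-a=(q'-q)/2\ge0$. For $\nu=1$ we have $C=F+P$.

### 3.1. Feature of delay function

Define
$$A(T)=\sum_{\rm side}q_id_i((1-q)T,T),\qquad B(T)=\sum_{\rm main}q'_jd'_j(1,T),\qquad Z=\inf_{T>0}[A(T)+B(T)].$$
Here $B$ is what the main street would suffer if its red consisted of the two yellows alone. By Section 2.2, $A(sT_*)=as+\omega(s)$ with $\omega\ge0$ nondecreasing, and $qT/4\le A(T)\le\nu qT$.

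The repeated cycle with period $T\ge T_*$ and side green $qT$ has
$$J=S(T):=A(T)+\sum_{\rm main} q'_jd'_j(1+qT,T).$$
In particular $C=S(T_*)$. Since $d$ is 1-Lipschitz in $R$ and $q'<1-q$,
$$S(sT_*)\le(2\nu+1)as+\omega(s)+B(sT_*).\tag{7}$$

### 3.2. Minimum delay for a light side street

**Theorem 1.** We always have $J_{\min}\ge Z$. For fixed $q'$ and $q\to0$,
$$J_{\min}=Z+O(\sqrt q),$$
uniformly in $f$ and $L$.

*Proof.* By (3), each side stream satisfies $I_i((1+p_i)R)\ge R\,d_i((1-q)R,R)$. Lemma 1 therefore gives
$$\bar TJ\ge\big\langle R_n[A(R_n)+B(R_n)]+G_nB(0+)\big\rangle .\tag{8}$$
Since $A(0+)=0$, we have $B(0+)\ge Z$. Hence $J\ge Z$.

For the upper bound, we serve the side queue in instalments. Choose $T$ with $A(T)+B(T)\le Z+\sqrt q$. If $T<q^{-1/2}$, raise it to $q^{-1/2}$, which costs at most $\nu\sqrt q$. Since $Z\le\nu$, we have $qT=O(1)$. Put
$$m=\lceil T\sqrt q\rceil,\qquad G=qT/m\le\sqrt q,\qquad H=m(1+p')(1+G)=O(T\sqrt q).$$
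For small $q$ we have $H\le T$. In each period $T$, give a burst of $m$ side greens of length $G$, separated by main greens of length $p'(1+G)$. One long main green completes the period.

Every main green clears its queue. So $V'\le1+G$, and $V'$ vanishes outside one interval of length $H$ per period. Counting level sets as in (3), the mean of $U'$ is at most
$$d'(1+G,T)+(1+G)H/T=d'(1,T)+O(\sqrt q).$$

The side green per period equals the arrivals $qT$. Each short cycle offers green $G\ge qH/m$, which is at least its own arrivals. So the side queue is empty at the end of each burst, and $V$ never exceeds the time since the last burst ended. The supremum in (1) over one tooth of this sawtooth is attained at its top. Hence the mean of $U$ is at most
$$d(T,T)\le d((1-q)T,T)+qT .$$
Weighting by the demands and adding gives $J\le A(T)+B(T)+O(\sqrt q)$. ∎

### 3.3. Price of a repeated cycle

**Theorem 2.** For two one-way streams, $J_{\rm cyc}\le\sqrt3\,J_{\min}$ for every $f$, $L$, $q$ and $q'$. No smaller constant has this property.

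Put $M=\sqrt{2\nu+1}$, $\kappa=1/M$ and $B_*=B(T_*)$. We prove the inequality in two cases and then prove sharpness.

#### 3.3.1. Case 1: $B_*\ge2(M+1)a$

By Theorem 1, it suffices to show that $J_{\rm cyc}\le M[A+B](sT_*)$ for every $s>0$.

If $s\ge M$, shorten the period by the factor $M$. Since $\omega$ and $TB(T)$ are nondecreasing, (7) gives
$$S(sT_*/M)\le Mas+\omega(s)+MB(sT_*)\le M[A+B](sT_*).$$

If $1\le s\le M$, note that $B_*\ge M^2a$, because $M\le\sqrt5$. So $as+B_*/s$ is nonincreasing on $[1,M]$, and
$$[A+B](sT_*)\ge as+\omega(1)+B_*/s\ge aM+\omega(1)+B_*/M\ge C/M .$$

If $s\le1$, then $[A+B](sT_*)\ge B_*$. By (7) and $A(T_*)\le2\nu a$,
$$C\le4\nu a+B_*=2(M^2-1)a+B_*\le MB_* .$$

#### 3.3.2. Case 2: $B_*<2(M+1)a$

We show that every plan has $J\ge\kappa C$. Put
$$s_n=R_n/R_*,\qquad s=\langle s_n\rangle,\qquad v=\langle R'_n\rangle/R'_*-1 .$$
We have $\bar T+1=\langle R_n+R'_n\rangle$. By (5), $\langle R_n\rangle\le(1-q)\bar T$ and $\langle R'_n\rangle\le(1-q')\bar T$. It follows that $\bar T\ge T_*$, $\langle R_n\rangle\ge1+q'\bar T$ and $\langle R'_n\rangle\ge1+q\bar T$. Thus
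$$s\ge1,\qquad v\ge0,\qquad \bar T/T_*=1+(1-q)(s-1)+(1-q')v\le s+v .\tag{9}$$
Apply (4) and (5), with Jensen's inequality for the convex function $x\mapsto\int_0^x\xi$. Since $e$ is nondecreasing,
$$qD\,\bar T/T_*\ge a\langle s_n^2\rangle+(F-a)s,\qquad q'D'\,\bar T/T_*\ge P+(P+b)v+bv^2 .\tag{10}$$

For $\nu=1$, (9) and (10) give
$$(J-\kappa C)\bar T/T_*\ge\big[as^2+P-\kappa(a+P)s\big]+(1-\kappa)(F-a)s+(P+b-\kappa C)v .$$
The middle term is nonnegative. So is the last, because $C\le2b+P$, $P\ge b$ and $\kappa<2/3$. The bracket is nonnegative if $(a+P)^2\le12aP$. This holds because $a\le P\le B_*+2a<8a$.

#### 3.3.3. Sharpness

Fix $q'$ and let $q\to0$. Put $\theta=M^2/\nu$ and $z_0=q'/(1-\theta q)$. Take a diagram with $k(z)=z+(z-z_0)^+$. For a stream of demand $y<z_0$, (2) becomes
$$y\psi(r)=\max\{-yr,\ (z_0-y)r,\ (1-y)r-L(1-z_0)\}.$$
Choose $L$ so large that $\chi(x)=(1-y/z_0)x$ on $[0,8/q]$ for each stream. In particular $\chi'(x)=\theta qx$ there.

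Write $g=qT$. For $g\le8$, (3) gives $A=g/2+O(q)$ and $B\le\nu/(2\theta g)$. Taking $g=\nu/M$ in Theorem 1 yields
$$J_{\min}\le\nu/M+o(1).$$
On the other hand, for $g\le8$,
$$S\ge\frac{(1-q)g}2+\nu q'\Big(1+g-\frac{\theta g}2\Big)=\nu q'+\frac{(1-q-q')g}2\ge\nu q' .$$
For $g\ge8$ we have $S\ge g/4\ge2>\nu q'$.

It remains to consider repeated cycles with side green $G>qT$ and $J\le2$. From $J\ge(qR^2+q'G^2)/2T$ and $T=R+G$, we get $T=O(1/q)$ and $G=O(q^{-1/2})$. Reducing $G$ to $qT$ at fixed $T$ raises $J$ by at most $\nu qG=o(1)$.

Hence $J_{\rm cyc}\ge\nu q'-o(1)$, and $J_{\rm cyc}/J_{\min}\ge Mq'-o(1)$. Letting $q'\to1$ completes the proof of Theorem 2. ∎

### 3.4. Optimality of the clearing policy

This subsection concerns $\nu=1$ only. Put $T_1=3/(1-q')$.

**Lemma 2.** Suppose that for some $0<\varepsilon<1$,

(i) $(1-\varepsilon)A(T)+B(T)\ge q'$ for all $T>0$;

(ii) $\chi'(4T_1/\varepsilon)\le q/2$.

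Then $J_{\min}=C$.

*Proof.* Write the slopes of $qI$ and $q'I'$ at $T_*$ as $F+\mu$ and $P+\mu'$. By (4), $F+\mu=q(R_*+\xi(T_*))$, and similarly for the main street. Since $e\le\xi$ and $P\le q'R'_*$,
$$\mu\ge a,\qquad F+\mu\le4a,\qquad \mu'\ge b,\qquad \mu'\ge q'(R'_*-\chi'(T_*)).$$
Let $\Delta(x)\ge0$ be the excess of $qI(x)$ over its tangent at $T_*$.

The identities in (5), with $\bar T+1=\langle R_n+R'_n\rangle$, give $\bar T-T_*=R_*\langle E_n\rangle+R'_*\langle E'_n\rangle$. Bounding $q'I'$ by its tangent and dropping the side term $X$, we obtain from (5)
$$\begin{aligned}\bar T(J-C)\ge{}&\langle\Delta(x_n)+q'X'(E'_n)\rangle+[\mu(R_*-1)+\mu'R_*-F]\langle E_n\rangle\\&+[\mu R'_*+\mu'(R'_*-1)-P]\langle E'_n\rangle .\end{aligned}$$
Whenever $\mu'\ge q'$, the first square bracket is nonnegative and the second is at least $a-q'$. This uses $F\le qR_*$ and $P\le q'R'_*$. If $a\ge q'$, then $\mu'\ge b\ge q'$, and we are done.

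Suppose $a<q'$. Then $qT_*<2$, so $T_*<T_1$, and (ii) gives $\mu'\ge q'$ again. It now suffices to prove, for each $n$ with $E=E'_n>0$, that
$$\Delta(x_n)+aE\ \ge\ q'(E-X'(E))=q'\int_{x-E}^{x}\min(1,\chi'),\qquad x=1+p'+E .\tag{11}$$
By Lemma 1(a), $x\le1+G'_n=R_n\le x_n$.

If $x\le4T_*/\varepsilon$, then (ii) bounds the right side of (11) by $qE/2\le aE$. Otherwise $A(x)\ge ax/T_*\ge4a/\varepsilon$. Since $\Delta$ increases beyond $T_*$, (i) gives
$$\Delta(x_n)\ge\Delta(x)\ge x(A(x)-4a)\ge(1-\varepsilon)xA(x)\ge x(q'-B(x))=q'\int_0^x\min(1,\chi').$$
This proves (11). ∎

**Theorem 3.** Fix $q'$, $f$ and $q_1>0$. Suppose that $f$ is not affine on any neighbourhood of $k(q')$. For all sufficiently large $L$, the clearing policy is optimal among all plans, for every admissible $q\ge q_1$.

*Proof.* For the main stream, the factor multiplying $L$ in (2) is positive for all $z$ on at least one side of $q'$. So $\psi'\to0$ pointwise on a half-line as $L\to\infty$. Hence $\chi'\to0$ pointwise, and (ii) holds with $\varepsilon=1/2$ for large $L$.

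Put $T_2=8/q_1$. For $T\ge T_2$ we have $A/2\ge1$. For $T\le T_2$, once $\chi'(T_2)\le1$, convexity gives
$$q'-B(T)\le\chi'(T)\le T/T_2\le A(T)/2 .$$
So (i) holds as well. ∎

For the Greenshields diagram we can locate the transition. Take $2T_yv_{\max}$ as the unit of length, so that $f(\rho)=\rho(1-\rho/4)$. Let $w>1$ be the root of
$$3w+2=8(1-q')^{-3/4}\Big(1+\frac1w-\frac1{4w^2}\Big)^{3/2},\qquad\text{and put}\qquad \eta_c=\sqrt{\frac{q'}{w^2+w-1/4}} .\tag{12}$$
The root exists and is unique: the left side is smaller at $w=1$ and increases to infinity, while the right side decreases. For example, $q'=1/2$ gives $\eta_c\approx0.127$.

**Theorem 4.** Consider two one-way Greenshields streams, with $q'$ fixed.

(a) Let $\eta>\eta_c$. For all sufficiently large $L$, the clearing policy is optimal among all plans, for every admissible $q\ge\eta/\sqrt L$.

(b) Let $L\to\infty$ with $q\sqrt L\to\eta\in(0,\eta_c)$. Then $J_{\min}\to\hat Z=\min_g[\hat A(g)+\hat B(g)]$, with $\hat A$ and $\hat B$ given by (13) below. The instalment plans of Theorem 1 attain this limit. There is $\delta>0$ such that, for large $L$, every plan that empties the side queue in each side green has $J\ge J_{\min}+\delta$.

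*Proof.* **The limit.** Put $\gamma=\sqrt{1-q}$. Before the clock shift, (1) gives $q\psi(r)=(\gamma r-L)^2/r$ for $r\ge L$, and $q\psi(r)=2L(1-\gamma)-qr$ for $r\le L$. With $\Omega=\sqrt{4\gamma Lqu+q^2u^2}$, it follows that
$$\lambda(u)=\begin{cases}\Omega/\gamma^2,&qu\le(1-\gamma)^2L,\\[4pt] \dfrac{L(1-\gamma)}{\gamma(1+\gamma)}+u+\dfrac{qu+\Omega}{2\gamma^2},&\text{otherwise.}\end{cases}$$
The same formula holds for the main street. It shows that $\chi'(x)=O(1/L)$ for fixed $x$.

Let $L\to\infty$ with $q\sqrt L\to\eta>0$, and put $K=q'(1-q')^{-3/2}$. Then $q\lambda'(u)\to2\eta\sqrt{Ku}$. Also $q\lambda(u/q)$ tends to $2\eta\sqrt u$ for $u\le\eta^2/4$, and to $(\sqrt u+\eta/2)^2$ otherwise. By (3), $A(g/q)$ and $B(g/q)$ tend to
$$\hat A(g)=\begin{cases}g-\dfrac{g^2}{12\eta^2},&g\le\eta^2,\\[6pt] \dfrac g2+\dfrac{2\eta\sqrt g}3-\dfrac{\eta^2}4,&g\ge\eta^2,\end{cases}\qquad \hat B(g)=\begin{cases}q'\Big(1-\dfrac{g^2}{12K\eta^2}\Big),&g\le2\eta\sqrt K,\\[6pt] \dfrac{4q'\eta\sqrt K}{3g},&g\ge2\eta\sqrt K.\end{cases}\tag{13}$$
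Both limits are continuously differentiable. By monotonicity in $g$, the convergence is uniform on $[0,8]$.

**The threshold.** Let $\Gamma(\eta)=\max_{g>0}(q'-\hat B)/\hat A$. We have $g/2\le\hat A\le g$ and $q'-\hat B\le\min(1,g^2/(12K\eta^2))$. So the maximum is attained and $\Gamma$ is continuous. As $\eta$ grows, $\hat A$ does not decrease and $\hat B$ strictly increases. Thus $\Gamma$ decreases strictly from $\infty$ to $0$.

Consider the $\eta$ with $\Gamma(\eta)=1$, and a maximizer $g$. For $g\le2\eta\sqrt K$ the ratio is proportional to $g^2/\hat A$, which increases because $\hat A$ is concave. So the maximizer has $g\ge2\eta\sqrt K$. Then
$$K\ge q'\ge\hat A\ge g/2\ge\eta\sqrt K,$$
so $\eta\le\sqrt K$ and $g\ge2\eta^2$. Write $g=\eta^2w^2$. At this point $\hat A+\hat B$ equals $q'$ and is stationary, which gives
$$\eta^3w^3(3w+2)=8q'\sqrt K,\qquad q'=\eta^2(w^2+w-1/4).$$
Eliminating $\eta$ yields (12). Hence $\Gamma(\eta_c)=1$.

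**Part (a).** We first verify (i) at $L=\eta^2/q^2$ for small $q$. Write $g=qT$ and $g_1=K\eta^2/4$.

- For $g\ge8$, we have $A/2\ge1$.
- For $g\le g_1$, we have $q'-B\le(g/g_1)\chi'(g_1/q)\le g/8\le A/2$, because $\chi'(g_1/q)/g_1\to1/16$.
- For $g_1\le g\le8$, we have $\hat A+\hat B>q'$, because $\Gamma(\eta)<1$.

By uniform convergence, (i) holds with a fixed $\varepsilon\le1/2$ for all $q$ below some $q_1$. Since $A$ and $B$ are nondecreasing in $L$, it also holds for $L\ge\eta^2/q^2$. Condition (ii) holds for large $L$, since its left side is $O(1/L)$ and $q\ge\eta/\sqrt L$. Lemma 2 now covers $q<q_1$, and Theorem 3 covers $q\ge q_1$.

**Part (b).** Uniform convergence, together with $A\ge2$ for $g\ge8$, gives $Z\to\hat Z$. Theorem 1 then gives the first two claims. Since $\Gamma(\eta)>1$, we have $\hat Z<q'$. Choose $0<g_0<8$ with $\hat B(g_0)>\hat Z$.

A plan that always empties the side queue has $G_n\ge qR_n$. Call cycle $n$ *long* if $qR_n\ge g_0$. In a long cycle, $V'\ge1+g_0$ at the end of the main red. These moments are at least $g_0/q$ apart. The levels $1<h<1+g_0$ were not used in (6), and they contribute at least
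$$Y=\int_0^{g_0}\min(g_0/q,\ \lambda'(u))\,du$$
per long cycle. Here $qY$ has a positive limit.

Add these contributions to (8). The cost per unit of $G_n$ is $q'$. The cost per unit of $R_n$ is at least

- $B(g_0/q)$ if the cycle is not long;
- $Z+q'qY/8$ if $g_0\le qR_n\le8$;
- $2$ if $qR_n>8$.

All four rates have limits greater than $\hat Z$, which proves the last claim. ∎

## 4. Two-phase intersection with two two-way streams

Now the side street carries demands $q\ge q_0>0$ and the main street carries $q'\ge q'_0>0$. As before, $q\le q'$ and $q+q'<1$. The quantities $T_*,a,b,F,P$ still refer to the two heavier streams.

**Theorem 5.** For two two-way streets, $J_{\rm cyc}\le\sqrt5\,J_{\min}$ for every $f$, every $L$ and all such demands. No smaller constant has this property.

*Proof.* Sections 3.1, 3.2 and 3.3.1 apply with $\nu=2$. For the instalment plan, note that a lighter stream has $V$ no larger than the heavier stream of its street. Section 3.3.3 applies with $q'_0=q'$ and $q_0=q^2$, and proves sharpness. Only Case 2 remains, with $\kappa=1/\sqrt5$.

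Put
$$F_0=q_0d_0(R_*,T_*),\qquad P_0=q'_0d'_0(R'_*,T_*),\qquad Q=q'_0d'_0(1,T_*).$$
Then $C=F+F_0+P+P_0$, and
$$F_0\le2a,\qquad P_0\le\min(2b,\ Q+2a),\qquad a\le P+Q\le B_*+2a<9a .$$

The heavier streams satisfy (10). For the lighter side stream, (5) and Jensen's inequality give
$$\bar TD_0\ge\langle R_n\rangle\,c_0((1+p_0)R_*)\ge sT_*\,d_0(R_*,T_*)/2,$$
since $q<1/2$ and $(1+p_0)R_*\le T_*$. For the lighter main stream, use (6), $\langle G_n\rangle\ge qT_*$ and the Lipschitz bound on $\Phi'_0$. They give
$$q'_0\bar TD'_0\ge q'_0\langle\Phi'_0(R_n+qT_*)\rangle\ge QT_*\langle\min(s_n,1)\rangle .$$

Write $\zeta=F-a\in[0,a]$. Adding the four bounds, and using (9) and $\kappa<1/2$, we obtain
$$\begin{aligned}(J-\kappa C)\bar T/T_*\ge{}&\big\langle as_n^2+P+Q\min(s_n,1)-\kappa(3a+P+Q)s_n\big\rangle\\&+\zeta/2+\big[bv^2+(P+b-\kappa C)v\big].\end{aligned}\tag{14}$$

The averaged expression is always at least $a/5$. For $s_n\ge1$, put $r=(P+Q)/a\in[1,9]$; the expression is at least $a[r-(r+3)^2/20]\ge a/5$. For $s_n\le1$, it is at least $a(s_n^2+1-4\kappa s_n)\ge a/5$.

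Next, $C\le3a+\zeta+P+2b$ and $P\ge b\ge a$, so
$$\kappa C-P-b\le(6\kappa-2)a+\kappa\zeta\le0.7a+0.5\zeta .$$
The square bracket in (14) is therefore at least
$$-\frac{(0.7a+0.5\zeta)^2}{4a}\ge-\frac a8-\frac\zeta4 .$$
So the right side of (14) is positive, and $J\ge\kappa C\ge\kappa J_{\rm cyc}$. ∎

## 5. Conclusion

We have compared repeated cycles with arbitrary plans at a two-phase intersection, for constant undersaturated demands, a common concave diagram and a common measuring distance $L$.

(i) For a triangular diagram, or at the stop line, a repeated cycle loses nothing. Over all diagrams and distances, its worst-case delay ratio is exactly $\sqrt3$ for one-way streets and $\sqrt5$ for two-way streets.

(ii) For one-way Greenshields streets with fixed main demand, $L\to\infty$ and $q\sqrt L\to\eta>0$, there are two regimes. If $\eta>\eta_c$, clearing is eventually exactly optimal. If $\eta<\eta_c$, serving the side queue in instalments is asymptotically optimal, and residual queues are necessary. In neither regime does a repeated cycle with extra green both beat clearing and attain the minimum.

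These results concern the fluid model, and the extremal plans use arbitrarily short greens. We have not determined the sharp constants under a minimum green time, nor the exact value of $J_{\min}$ for all finite distances and demands.
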